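# A short proof of posterior consistency for a centre of symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Ghosal, Ghosh and Ramamoorthi on posterior consistency in the symmetric location problem. Let the location and the symmetric error density have independent priors, and let the true location lie in the support of its prior. The posterior is weakly consistent whenever the symmetrizations of all small translates of the true error density lie in the Kullback-Leibler support of the density prior. The original results assumed in addition either Kullback-Leibler continuity of translation or a continuous, compactly supported density. One elementary inequality replaces both arguments and removes both assumptions. For a symmetrized Polya tree whose level parameters satisfy $\sum r_m^{-1}<\infty$, the support hypothesis holds when those symmetrizations have finite relative entropy with respect to the base density. A separate argument shows that finite relative entropy of the true density alone suffices for such a tree, provided that translation is Kullback-Leibler continuous and the location prior has a continuous positive density.

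*AMS subject classification:* 62G20, 62F15.

*Key words:* Centre of symmetry, Jensen-Shannon divergence, Kullback-Leibler support, Polya tree, posterior consistency.

## 1. Introduction

Diaconis and Freedman (1986a, b) showed that a Bayesian can fail to learn the centre of a symmetric distribution. In their example $X_i=\theta+\epsilon_i$, and the error law has a symmetrized Dirichlet prior with Cauchy base measure. The true error density is smooth and compactly supported, yet the posterior of $\theta$ is inconsistent. Ghosal, Ghosh and Ramamoorthi (1999), henceforth GGR, proved that a suitable symmetrized Polya tree prior restores consistency. Amewou-Atisso et al. (2003) extended the approach to regression.

GGR verify the condition of Schwartz (1965) in three stages. Their Theorem 3.1 places densities of finite relative entropy in the Kullback-Leibler support of a Polya tree with $\sum r_m^{-1/2}<\infty$, using Laplace's method and Stirling's bounds. Their Theorem 5.1 brings in the location, assuming that translation of the true density is continuous in Kullback-Leibler divergence. That assumption fails for compactly supported densities. Their Theorem 5.2 therefore treats continuous densities of compact support separately, by raising the density away from zero, attaching normal tails, and transferring the result back through a comparison lemma.

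Here we prove all three theorems under weaker hypotheses. For Polya trees the conclusion is as follows (Corollary 5.1).

> *Suppose that $\sum r_m^{-1}<\infty$ and that the true location is in the support of its prior. If all sufficiently small translates of the true symmetric error density have finite relative entropy with respect to the base density, then the posterior is consistent.*

The main simplification comes from one observation. A density $g$ is at most twice its symmetrization $g^*$, so the divergence of $g$ from $g^*$ is bounded by their $L^1$ distance. Translation is continuous in $L^1$ for every density. Thus the continuity assumption can be dropped, and the normal tails, the comparison lemma and the division into cases go with it. For the Polya tree, an exact inverse moment of the beta distribution replaces the asymptotic analysis.

Several ingredients are known. The decomposition of the divergence through $g^*$ is GGR's, and the bound we apply to it is a form of Lin's (1991) bound on the Jensen-Shannon divergence. We have not seen the two combined. Splitting the tree into a finite part and an independent tail goes back to Lavine (1994). The support theorem under $\sum r_m^{-1}<\infty$ is Theorem 7.1 of Ghosal and van der Vaart (2017), which we cite from memory and do not use. Our Section 3 follows the same plan, with the inverse moment in place of logarithmic moments. The shortest earlier route known to us combines that theorem with GGR's two arguments for the location.

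In their introduction, GGR also state an informal version in which only the untranslated density is required to have finite relative entropy. That hypothesis is too weak for their Theorem 3.1 to supply what their Theorem 5.1 needs. For completeness, Theorem 5.2 below proves this version too, for the location priors specified in their abstract. Nothing else depends on it.

## 2. Posterior consistency

Let $\mathcal F^s$ be the set of densities on $\mathbb R$ that are symmetric about zero, and write $f_\theta(x)=f(x-\theta)$. Given $(\theta,f)\in\mathbb R\times\mathcal F^s$, the observations are independent with density $f_\theta$. Random densities are taken to be jointly measurable. The true parameter is $(\theta_0,f_0)$, and $p_0=f_{0,\theta_0}$. For a prior $\nu$, put

$$L_n(A)=\int_A\prod_{i=1}^n\frac{f_\theta(X_i)}{p_0(X_i)}\,d\nu(\theta,f),\qquad L_n=L_n(\mathbb R\times\mathcal F^s).$$

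The posterior probability of $A$ is $L_n(A)/L_n$. The posterior is *consistent* at $(\theta_0,f_0)$ if, almost surely under $p_0$, the posterior probability of each neighbourhood of $(\theta_0,f_0)$ tends to one. Here $\mathcal F^s$ carries the weak topology. Consistency of the marginal posterior of $\theta$ is a consequence.

Write $K(g,f)=\int g\log(g/f)$. The negative part of the integrand has integral at most one, so $K$ is always defined. The *Kullback-Leibler support* $\mathrm{KL}(\mathbf P)$ of a prior $\mathbf P$ on densities consists of those $g$ for which $\mathbf P\{f:K(g,f)<\delta\}>0$ for every $\delta>0$.

We use Schwartz's theorem in the following form. Its standard proof is recalled in the appendix.

**Theorem 2.1** (Schwartz). *If*

$$\nu\{(\theta,f):K(p_0,f_\theta)<\delta\}>0\quad\text{for every }\delta>0,\tag{2.1}$$

*then*

$$\liminf_{n\to\infty}n^{-1}\log L_n\ge0\quad\text{almost surely}.\tag{2.2}$$

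*Whenever (2.2) holds, the posterior is consistent at $(\theta_0,f_0)$.*

## 3. Polya tree priors

Fix positive numbers $r_1,r_2,\ldots$ and a continuous, strictly positive *base density* $\alpha$ on $\mathbb R$ or on $[0,\infty)$. The *cells* of level $m$ are the $2^m$ consecutive intervals of $\alpha$-mass $2^{-m}$.

**Definition 3.1.** Starting from total mass one, let each cell of level $m-1$ pass a fraction $Y$ of its mass to its left subcell and $1-Y$ to its right subcell. Take $Y\sim\mathrm{Beta}(r_m,r_m)$, independently over all cells and levels. The law $\mathbf P$ of the resulting random probability measure $\mathsf P$ is the Polya tree $\mathrm{PT}(\alpha,r)$.

**Theorem 3.1.** *Suppose that $\sum r_m^{-1}<\infty$. Then $\mathsf P$ almost surely has a density, and every density $g$ with $K(g,\alpha)<\infty$ belongs to $\mathrm{KL}(\mathbf P)$.*

**Remark 3.1.** The existence of the density is due to Kraft (1964). The condition on $r_m$ follows from GGR's condition $\sum r_m^{-1/2}<\infty$, and it allows $r_m=m^2$.

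*Proof of Theorem 3.1.* Transforming by the distribution function of $\alpha$ leaves $K$ unchanged. We may therefore assume that $\alpha$ is uniform on $(0,1)$ and that the cells are dyadic. Let $f_m$ and $g_m$ be the densities that are constant on the cells of level $m$ and give them the same masses as $\mathsf P$ and $g$ do. Then

$$f_m(x)=W_1(x)\cdots W_m(x),$$

where $W_j(x)$ depends only on the splits made at level $j$, and $W_j(x)/2\sim\mathrm{Beta}(r_j,r_j)$. The beta integral gives

$$\mathbf E\,W_j(x)^2=1+\frac1{2r_j+1},\qquad \mathbf E\,W_j(x)^{-1}=1+\frac1{2r_j-2},\tag{3.1}$$

the second formula holding when $r_j>1$.

For each realization, $(f_m)$ is a martingale on $(0,1)$, so $\int f_m^2$ increases with $m$. Its expectation is bounded, by (3.1). Almost surely, then, $(f_m)$ is bounded in $L^2$ and converges almost everywhere and in $L^2$ to a density of $\mathsf P$. We use the version $f=\limsup f_m$.

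Next, $g_N\to g$ almost everywhere by martingale convergence, and $u\log u\ge-1$. Fatou's lemma therefore gives

$$0\le K(g,g_N)=\int g\log g-\int g_N\log g_N\longrightarrow0 .$$

Given $\delta>0$, fix $N$ so large that $K(g,g_N)<\delta$, that $r_j>1$ for $j>N$, and that

$$\prod_{j>N}\Bigl(1+\frac1{2r_j-2}\Bigr)<e^\delta .$$

Let $A$ be the event that $g_N\le e^\delta f_N$ everywhere. The beta laws have full support, so the vector of cell masses at level $N$ has full support in the simplex. Hence $\mathbf P(A)>0$. On $A$,

$$\frac{g_N}{f}\le e^\delta\liminf_{m\to\infty}\prod_{j=N+1}^mW_j^{-1},$$

and the right side is independent of $A$. By Tonelli's theorem, Fatou's lemma and (3.1),

$$\mathbf E\Bigl[\int g\,\frac{g_N}{f}\Bigm|A\Bigr]<e^{2\delta}.$$

So $\int g\,g_N/f<e^{2\delta}$ with positive probability. For every such $f$, Jensen's inequality yields

$$K(g,f)=K(g,g_N)+\int g\log\frac{g_N}f\le K(g,g_N)+\log\int g\,\frac{g_N}f<3\delta.\qquad\square$$

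**Remark 3.2.** Both moments in (3.1) decrease in $r_j$. The proof therefore also applies when each split at level $m$ has its own law $\mathrm{Beta}(r,r)$ with $r\ge r_m$, as in GGR's Remark 3.4.

## 4. Symmetrized priors

For a density $h$ on $\mathbb R$, write $h^*(x)=\{h(x)+h(-x)\}/2$. GGR use two constructions of a *symmetrized Polya tree* $\mathbf P^*$ on $\mathcal F^s$ with base density $\alpha$.

*Method 1.* Draw $h$ from $\mathrm{PT}(\alpha,r)$ on $\mathbb R$ and set $f=h^*$.

*Method 2.* Draw $h$ from $\mathrm{PT}(\beta,r)$ on $[0,\infty)$ and set $f(x)=h(|x|)/2$. In this case $\alpha(x)$ denotes $\beta(|x|)/2$.

The next lemma and its proof are essentially GGR's.

**Lemma 4.1.** *Suppose that $\sum r_m^{-1}<\infty$. Under either method, every $g\in\mathcal F^s$ with $K(g,\alpha)<\infty$ belongs to $\mathrm{KL}(\mathbf P^*)$.*

*Proof.* Under Method 1 we have $\log h^*(x)\ge\{\log h(x)+\log h(-x)\}/2$. Since $g$ is even, $K(g,f)\le K(g,h)$. Under Method 2, let $g_+$ be the restriction of $2g$ to $[0,\infty)$. Then $K(g,f)=K(g_+,h)$ and $K(g_+,\beta)=K(g,\alpha)$. In both cases Theorem 3.1 applies. $\square$

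## 5. The location problem

The prior is now $\nu=\mu\times\mathbf P^*$, where $\mu$ is a prior on the location. The symmetrization of the translate $f_{0,\theta}$ is $f^*_{0,\theta}=(f_{0,\theta}+f_{0,-\theta})/2$.

**Lemma 5.1.** *For all $f_0,f\in\mathcal F^s$ and all $\theta$,*

$$K(f_0,f_\theta)\le\|f_{0,\theta}-f_0\|_1+K(f^*_{0,\theta},f).\tag{5.1}$$

*Proof.* Put $g=f_{0,-\theta}$, so that $g^*=f^*_{0,\theta}$. The function $\log(g^*/f)$ is even, so it has the same integral against $g$ as against $g^*$. Therefore

$$K(f_0,f_\theta)=K(g,f)=K(g,g^*)+K(g^*,f).$$

Using $\log u\le u-1$ and then $g\le2g^*$, we obtain

$$K(g,g^*)\le\int\frac g{g^*}(g-g^*)\le2\int(g-g^*)^+=\|g-g^*\|_1 .$$

Finally, $\|g-g^*\|_1=\frac12\|f_{0,\theta}-f_{0,-\theta}\|_1\le\|f_{0,\theta}-f_0\|_1$. $\square$

**Theorem 5.1.** *Let $\mathbf P^*$ be any prior on $\mathcal F^s$, and let $f_0\in\mathcal F^s$. Suppose that $f^*_{0,\theta}\in\mathrm{KL}(\mathbf P^*)$ for all sufficiently small $|\theta|$. Then the posterior is consistent at $(\theta_0,f_0)$ for every $\theta_0$ in the support of $\mu$.*

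*Proof.* Subtracting $\theta_0$ from the data and from the location, we may take $\theta_0=0$. Fix $\delta>0$. Translation is continuous in $L^1$, so there is an $\eta>0$ such that $\|f_{0,\theta}-f_0\|_1<\delta/2$ and $f^*_{0,\theta}\in\mathrm{KL}(\mathbf P^*)$ whenever $|\theta|<\eta$. By (5.1) and Fubini's theorem,

$$\nu\{K(f_0,f_\theta)<\delta\}\ge\int_{|\theta|<\eta}\mathbf P^*\{f:K(f^*_{0,\theta},f)<\delta/2\}\,d\mu(\theta).$$

The integrand is positive and $\mu(-\eta,\eta)>0$. Thus (2.1) holds, and Theorem 2.1 applies. $\square$

**Remark 5.1.** Both Theorem 5.1 and Theorem 5.2 of GGR assume the support condition above and a prior $\mu$ of full support, along with further conditions. Each is therefore a special case of the theorem just proved.

**Corollary 5.1.** *Let $\mathbf P^*$ be a symmetrized Polya tree with base density $\alpha$ and $\sum r_m^{-1}<\infty$. Let $f_0\in\mathcal F^s$, and let $\theta_0$ lie in the support of $\mu$. The posterior is consistent at $(\theta_0,f_0)$ if $K(f^*_{0,\theta},\alpha)<\infty$ for all sufficiently small $|\theta|$. This condition holds if $K(f_{0,\theta},\alpha)<\infty$ for all sufficiently small $|\theta|$, and in particular if $f_0$ is bounded and compactly supported.*

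*Proof.* The first assertion combines Lemma 4.1 with Theorem 5.1. The second follows from the convexity of $K(\cdot,\alpha)$. For the last, note that $\log\alpha$ is bounded on compact sets. $\square$

This completes the proof of the main result. The corollary covers the density of Diaconis and Freedman for every continuous positive base density, including the Cauchy.

It remains to treat GGR's informal version, which assumes $K(f_0,\alpha)<\infty$ and

$$K(f_0,f_{0,\theta})\to0\quad\text{as }\theta\to0.\tag{5.2}$$

These assumptions do not imply those of Corollary 5.1. For example, they hold when $f_0$ is standard normal and $\alpha(x)\propto\exp\{-e^{x^2/2}/(1+x^2)\}$. But then $K(f^*_{0,\theta},\alpha)=\infty$ for every $\theta\ne0$, because $\int\cosh(\theta x)(1+x^2)^{-1}dx=\infty$.

The next theorem applies, in particular, to every $\mu$ with a continuous positive density. Its proof is an averaging over translations, of the kind known in probability as mass transport.

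**Theorem 5.2.** *Suppose that $f_0\in\mathcal F^s$ lies in $\mathrm{KL}(\mathbf P^*)$ and satisfies (5.2), and that $\mu$ dominates a positive multiple of Lebesgue measure near $\theta_0$. Then the posterior is consistent at $(\theta_0,f_0)$.*

By Lemma 4.1, the support hypothesis holds for a symmetrized Polya tree whenever $\sum r_m^{-1}<\infty$ and $K(f_0,\alpha)<\infty$.

*Proof.* Take $\theta_0=0$, and choose $a,c>0$ such that $d\mu\ge c\,d\theta$ on $[-2a,2a]$. For $x\in\mathbb R^n$, let $x+t$ denote the result of adding $t$ to each coordinate. Define

$$p(x)=\prod_{i=1}^nf_0(x_i),\qquad q(x)=\int\prod_{i=1}^nf(x_i)\,d\mathbf P^*(f),$$

$$\bar p(x)=\int_{-a}^ap(x-t)\,dt,\qquad\bar q(x)=\int_{-2a}^{2a}q(x-t)\,dt .$$

These functions are integrable, hence finite almost everywhere. If $|t|\le a$, then $\bar q(y+t)\ge\int_{-a}^aq(y+s)\,ds$. Hence, for every $\varepsilon>0$,

$$\int\frac{q\,\bar p}{\bar q+\varepsilon}=\int p(y)\int_{-a}^a\frac{q(y+t)}{\bar q(y+t)+\varepsilon}\,dt\,dy\le1 .$$

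Let $\varepsilon\downarrow0$, with the convention $0/0=0$, and evaluate all functions at $(X_1,\ldots,X_n)$. We find that $q\bar p/(\bar qp)$ has expectation at most one. By Markov's inequality and the Borel-Cantelli lemma, almost surely it is at most $n^2$ for all large $n$. For such $n$,

$$L_n\ge c\,\frac{\bar q}p\ge\frac c{n^2}\cdot\frac qp\cdot\frac{\bar p}p.\tag{5.3}$$

Now $q/p$ is the value of $L_n$ for the prior $\delta_0\times\mathbf P^*$, which satisfies (2.1) because $f_0\in\mathrm{KL}(\mathbf P^*)$. Likewise $\bar p/(2ap)$ is the value of $L_n$ for the prior $\mathrm{Unif}[-a,a]\times\delta_{f_0}$, which satisfies (2.1) by (5.2). Both ratios therefore obey (2.2). By (5.3), so does $L_n$, and Theorem 2.1 gives consistency. $\square$

## Appendix

*Proof of Theorem 2.1.* The argument is the usual one; compare Schwartz (1965) and Barron, Schervish and Wasserman (1999).

Let $A$ be the set in (2.1), let $\nu_A$ be $\nu$ conditioned on $A$, and put $\ell(x)=\int\log\{p_0(x)/f_\theta(x)\}\,d\nu_A$. By Fubini's theorem, $\ell$ is integrable under $p_0$ with mean at most $\delta$. Jensen's inequality gives

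$$\log L_n\ge\log\nu(A)-\sum_{i=1}^n\ell(X_i).$$

The strong law shows that $\liminf n^{-1}\log L_n\ge-\delta$ almost surely. Since $\delta$ is arbitrary, (2.2) follows.

Now assume (2.2). For a continuous $\phi:\mathbb R\to[0,1]$ and $\varepsilon>0$, let

$$C=\Bigl\{(\theta,f):\int\phi f_\theta\ge\int\phi p_0+2\varepsilon\Bigr\},\qquad B_n=\Bigl\{\frac1n\sum_{i=1}^n\phi(X_i)\le\int\phi p_0+\varepsilon\Bigr\}.$$

By Hoeffding's inequality, $B_n$ has probability at most $e^{-2n\varepsilon^2}$ under each member of $C$. Hence $L_n(C)1_{B_n}$ has expectation at most $e^{-2n\varepsilon^2}$ under $p_0$. Almost surely $B_n$ occurs for all large $n$, so Markov's inequality and the Borel-Cantelli lemma give $L_n(C)\le e^{-n\varepsilon^2}$ for all large $n$. By (2.2), $L_n(C)/L_n\to0$.

Finitely many sets of the form $C$ cover the complement of any weak neighbourhood of $p_0$, and there is a countable base of such neighbourhoods. Thus the posterior law of $f_\theta$ concentrates weakly at $p_0$, almost surely.

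It remains to check that weak convergence $f_\theta\to p_0$ forces $(\theta,f)\to(\theta_0,f_0)$. The integral $\int\arctan(x-t)f_\theta(x)\,dx$ is strictly decreasing in $t$ and, by symmetry, vanishes at $t=\theta$. It therefore has the sign of $\theta-t$. Applying weak convergence with $t=\theta_0\pm\varepsilon$ shows that $\theta\to\theta_0$. Slutsky's lemma then gives $f\to f_0$ weakly. $\square$

## References

Amewou-Atisso, M., Ghosal, S., Ghosh, J. K. and Ramamoorthi, R. V. (2003). Posterior consistency for semi-parametric regression problems. *Bernoulli* **9**, 291–312.

Barron, A., Schervish, M. J. and Wasserman, L. (1999). The consistency of posterior distributions in nonparametric problems. *Ann. Statist.* **27**, 536–561.

Diaconis, P. and Freedman, D. (1986a). On the consistency of Bayes estimates (with discussion). *Ann. Statist.* **14**, 1–67.

Diaconis, P. and Freedman, D. (1986b). On inconsistent Bayes estimates of location. *Ann. Statist.* **14**, 68–87.

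Ghosal, S., Ghosh, J. K. and Ramamoorthi, R. V. (1999). Consistent semiparametric Bayesian inference about a location parameter. *J. Statist. Plann. Inference* **77**, 181–193.

Ghosal, S. and van der Vaart, A. (2017). *Fundamentals of Nonparametric Bayesian Inference.* Cambridge University Press.

Kraft, C. H. (1964). A class of distribution function processes which have derivatives. *J. Appl. Probab.* **1**, 385–388.

Lavine, M. (1994). More aspects of Polya tree distributions for statistical modelling. *Ann. Statist.* **22**, 1161–1176.

Lin, J. (1991). Divergence measures based on the Shannon entropy. *IEEE Trans. Inform. Theory* **37**, 145–151.

Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* **4**, 10–26.
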